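# Rank Barriers, Hardness and Undecidability for Optimal Transport between Markov Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a grid with $N^d$ points, the kernel of Sinkhorn's algorithm has Kronecker rank one, but its scaling vectors have length $N^d$. We ask whether this exponential size can be avoided when the two probability vectors also have low rank, as the laws of Markov chains with $d$ steps and $N$ states do. We consider the $L^p$ cost with integer $p$ and the Hamming cost, and prove four negative results. The first three use time-inhomogeneous chains in which some transitions have probability zero.

1. For a fixed large $N$, there are chains with bounded range of dependence for which every plan and every dual solution of accuracy $\gamma/d$ has tensor-train rank at least $2^{\gamma d}$, where $\gamma>0$ is a constant.
2. For a fixed large $N$, computing the optimal cost is PSPACE-complete. At every fixed regularization, computing the cost of the Sinkhorn plan to polynomially many digits is PSPACE-hard.
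3. When $N$ is part of the input and $p\ge2$, the Wasserstein distance and the Sinkhorn divergence are NP-hard to approximate within a factor $N^{1-1/p-\delta}$.
4. For stationary, irreducible, aperiodic chains, it is undecidable whether Ornstein's $\bar d$ distance is at most a given rational number. Stochastic domination between such chains is also undecidable.

**Keywords** optimal transport, Wasserstein metric, Sinkhorn divergence, low-rank tensors, Markov chains, Ornstein distance

## 1 Introduction

The Wasserstein distance and its entropic regularization, the Sinkhorn divergence [4, 21], are cheaper to compute on a grid than on a general point set. On a grid with $n=N^d$ points, the $L^p$ cost is a sum of $d$ one-dimensional costs, so the Sinkhorn kernel is a Kronecker product [22]. Motamed [16] combined this structure with hierarchical matrices to apply the kernel approximately in $O(n\log^2n)$ operations, with high-dimensional problems such as Bayesian inversion in view. The same structure gives exact algorithms that take time $n^{1+1/d+o(1)}$ [3, 12]. All these bounds are exponential in $d$.

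In high dimension, a probability vector is given by a model rather than by a table. If both vectors are products, the transport problem splits into $d$ one-dimensional problems. The next simplest model is a Markov chain. Its law has rank at most $N$ in the tensor-train format [19], so the cost, the kernel and both marginals all have low rank. One may then hope to compute in a low-rank format throughout, in time polynomial in $d$.

There is some support for this hope. Tensor-train versions of entropic transport are used in Bayesian inversion [1], and localized Sinkhorn methods are used in sampling [9]. Khoo and Tang [13] proved exponential convergence of local relaxations for Gaussian measures with sparse correlations. The total variation distance between two Markov chains has a fully polynomial approximation scheme [6], and the best coupling of their transition matrices can be found by dynamic programming [17].

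Less is known in the negative direction. Transport from a product measure to two points is #P-hard, but it admits a pseudo-polynomial approximation [23]. For stationary processes, the optimal Hamming cost per coordinate is Ornstein's $\bar d$ distance [10, 18]. Ellis [5] showed in 1976 that for two Markov chains it need not be attained by a Markov coupling. To our knowledge, it has remained open whether any finite procedure evaluates it. Kiefer [14] proved an undecidability result for a different quantity, the total variation distance between hidden Markov models.

In the present work we prove the following.

- Near-optimal plans and dual potentials can have rank $2^{\Omega(d)}$ at accuracy of order $1/d$. This happens with $N$ fixed and with distant coordinates exactly independent, and it needs no complexity assumption (Theorem 1). Without the independence requirement, Sinkhorn's scaling vectors can have rank $2^{\Omega(d^{1/3})}$ at any fixed regularization (Corollary 1).
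- For fixed $N$, the optimal cost is PSPACE-complete. The Sinkhorn divergence is PSPACE-hard at high precision, for every fixed regularization (Theorem 2).
- For $p\ge2$ and growing $N$, both quantities are NP-hard to approximate even within a power of $N$ (Theorem 3).
- Comparing $\bar d$ with a rational number is undecidable. So is the question whether a Markov chain stochastically dominates an i.i.d. sequence (Theorem 4).

The chains in Theorems 1–3 are time-inhomogeneous and have forbidden transitions, and the fixed values of $N$ are large. Our results leave open whether the optimal value can be found to inverse-polynomial additive error by a method that stores no low-rank plan or potential.

Two devices drive the proofs. First, a coupling can hide the run of an automaton in the difference of two sequences, each of which is pure noise. Second, repeating each letter under suitable permutations turns the $L^p$ cost into an arbitrary cost on letters, while preserving the Markov property.

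Section 2 fixes the notation, and Section 3 presents the two devices. Section 4 contains the four theorems, and Section 5 concludes. Two auxiliary lemmas are proved in the appendix.

## 2 Optimal transport between Markov vectors

### 2.1 Wasserstein distance and Sinkhorn divergence on a grid

Let $[N]=\{1,\dots,N\}$ and fix an integer $p\ge0$. Set $D(a,a)=0$ and $D(a,b)=|a-b|^p$ for $a\ne b$. For $x,y\in[N]^d$, let
$$C(x,y)=\sum_{k=1}^dD(x_k,y_k).$$
This is the all-ones Kronecker sum of [16]. The case $p=0$ is the Hamming cost. All constants below may depend on $p$.

For probability vectors $f,g$ on $[N]^d$, let $U(f,g)$ be the set of *plans*, that is, nonnegative matrices with marginals $f$ and $g$. The optimal cost is
$$T_C(f,g)=\min_{P\in U(f,g)}\langle P,C\rangle=\max_{\phi(x)+\psi(y)\le C(x,y)}\langle\phi,f\rangle+\langle\psi,g\rangle .$$
A plan, or a feasible pair of potentials $(\phi,\psi)$, is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of $T_C$.

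For $\lambda>0$, let $P_\lambda$ minimize $\langle P,C\rangle-H(P)/\lambda$ over $U(f,g)$, where $H$ is the entropy. It is the only plan of the form
$$\operatorname{diag}(u)\,Q\,\operatorname{diag}(v),\qquad Q=\exp[-\lambda C],\quad u,v\ge0;$$
see [21]. The *marginal error* of a matrix $P$ is $\|P\mathbf 1-f\|_1+\|P^\top\mathbf 1-g\|_1$. All $\ell^1$ norms are entrywise.

We write $E_\lambda=\langle P_\lambda,C\rangle$ and $E_\infty=T_C$. For $p\ge1$, the Sinkhorn divergence is $S_{p,\lambda}=E_\lambda^{1/p}$, and the Wasserstein distance is $W_p=S_{p,\infty}$. Every plan has entropy at least $H(f)$. Hence, for $(X,Y)$ with law $P_\lambda$,
$$T_C\le E_\lambda\le T_C+H(Y\mid X)/\lambda. \tag{1}$$

### 2.2 Markov vectors and rank

**Definition 1.** A *Markov vector* is a probability vector of the form
$$f(x)=f_1(x_1)M_1(x_1,x_2)\cdots M_{d-1}(x_{d-1},x_d),$$
where the $M_k$ are stochastic matrices. As an input to an algorithm, it is given by the rational entries of $f_1$ and the $M_k$. It is *$\ell$-dependent* if $(x_i)_{i\le k}$ and $(x_i)_{i>k+\ell}$ are independent for every $k$.

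**Definition 2.** The *rank at the cut $k$* of a function on $[N]^d$ is its rank as a matrix with rows $(x_1,\dots,x_k)$ and columns $(x_{k+1},\dots,x_d)$. Its *tensor-train rank* $\operatorname{rk}$ is the maximum over $k$. A matrix $P(x,y)$ is treated as a function of the $d$ pairs $(x_k,y_k)$.

Thus $\operatorname{rk}Q=1$, $\operatorname{rk}C\le2$, and $\operatorname{rk}f\le N$ for a Markov vector. Fixing or summing out coordinates does not increase the rank, and
$$\operatorname{rk}\big(\operatorname{diag}(u)\,Q\operatorname{diag}(v)\big)\le\operatorname{rk}u\cdot\operatorname{rk}v. \tag{2}$$
A function of rank $r$ in the hierarchical format [11], with the balanced tree of intervals, has tensor-train rank at most $r^{\lceil\log_2d\rceil}$. Our rank bounds therefore extend to that format, with a logarithmic loss in the exponent.

## 3 Simulation of general costs

### 3.1 Step 1: from automata to Kronecker sums

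Let $c$ be a $\{0,1\}$-valued cost on pairs of strings in $\{0,1\}^m$. We say that $c$ has *width $w$* if the pairs with $c(x,y)=0$ are those accepted by a deterministic automaton with state set $\mathbb Z_w$. The automaton reads $(x_1,y_1),\dots,(x_m,y_m)$ in order, and its transitions may depend on the position. Let $q(x,y)=(q_0,\dots,q_m)$ be its run.

For $\xi=(\xi_0,\dots,\xi_m)\in\mathbb Z_w^{m+1}$, let $[x,\xi]$ be the word whose $k$-th letter is $(x_k,\xi_{k-1},\xi_k)$. Let $h$ be its law when $x$ and $\xi$ are independent and uniform. Then $h$ is a 1-dependent Markov vector on $2w^2$ letters.

**Proposition 1.** *There is a cost $\tilde c=\sum_kc_k$, where $c_k\in\{0,1\}$ depends only on the $k$-th letters of the two words, such that*
$$\tilde c([x,\xi],[y,\zeta])\ge c(x,y),\quad\text{with equality if }\zeta=\xi+q(x,y). \tag{3}$$
*Moreover, $T_{\tilde c}(h,h)$ equals the optimal cost for $c$ with uniform marginals.*

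*Proof.* Put $q_k=\zeta_k-\xi_k$. Let $c_k=0$ if the automaton passes from $q_{k-1}$ to $q_k$ on reading $(x_k,y_k)$, and $c_k=1$ otherwise. For $k=1$ we also require $q_0$ to be the initial state, and for $k=m$ we require $q_m$ to be accepting. This gives (3).

By (3), the $(x,y)$-marginal of a plan for $\tilde c$ costs no more than that plan. Conversely, draw $(x,y)$ from a plan for $c$, draw $\xi$ uniformly, and set $\zeta=\xi+q(x,y)$. Then $\zeta$ is uniform and independent of $(x,y)$. We obtain a plan in $U(h,h)$ of the same cost. ∎

The masking of the run is in the spirit of Kilian's randomization of branching programs [15].

### 3.2 Step 2: from Kronecker sums to the $L^p$ cost

Let $c(x,y)=\sum_{k=1}^mc_k(x_k,y_k)$, with $c_k:[N]^2\to\{0,1\}$. By Lemma 1 in the appendix, there are constants $J$ and $\kappa>0$, depending only on $N$ and $p$, such that
$$\sum_{j=1}^JD(\sigma_{kj}a,\tau_{kj}b)=\mu_k(a)+\nu_k(b)+\kappa\,c_k(a,b)$$
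for suitable permutations $\sigma_{kj},\tau_{kj}$ of $[N]$ and rational functions $\mu_k,\nu_k$ on $[N]$.

Given an integer $R\ge1$, form $\hat x$ by replacing each $x_k$ with $R$ copies of the block $(\sigma_{k1}x_k,\dots,\sigma_{kJ}x_k)$. Form $\hat y$ in the same way, using the $\tau_{kj}$. Then
$$C(\hat x,\hat y)=R\Big(\sum_k\mu_k(x_k)+\sum_k\nu_k(y_k)+\kappa\,c(x,y)\Big). \tag{4}$$

**Proposition 2.** *Let $f,g$ be Markov vectors on $[N]^m$. Their images $\hat f,\hat g$ are Markov vectors on $[N]^{mJR}$. For every $\lambda\in(0,\infty]$,*
$$E_\lambda(\hat f,\hat g)=R\big(\Gamma+\kappa\,E^c_{\lambda\kappa R}(f,g)\big).$$
*Here $E^c$ refers to the cost $c$, and the rational number $\Gamma$ is computable in polynomial time for fixed $N$.*

*Proof.* Each new letter determines the old letter that it encodes, so the images are Markov vectors. The encoding induces an entropy-preserving bijection from $U(f,g)$ to $U(\hat f,\hat g)$. The expectation $\Gamma$ of the two sums in (4) depends only on the one-coordinate marginals of $f$ and $g$. ∎

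## 4 Lower bounds

### 4.1 Rank of plans, potentials and scaling vectors

**Theorem 1.** *There are constants $N$, $\ell$ and $\gamma>0$ such that, for every large $d$, there are $\ell$-dependent Markov vectors $f,g$ on $[N]^d$ with the following properties.*

*(a) Every real matrix $P'$ within $\ell^1$-distance $\gamma/d$ of a $(\gamma/d)$-optimal plan has $\operatorname{rk}P'\ge2^{\gamma d}$.*

*(b) Every $(\gamma/d)$-optimal pair of potentials has $\operatorname{rk}\phi\ge2^{\gamma d}$.*

*(c) If $\lambda\ge d^2/\gamma$, $u,v\ge0$, and $\operatorname{diag}(u)\,Q\operatorname{diag}(v)$ has marginal error at most $\gamma/d^2$, then $\max(\operatorname{rk}u,\operatorname{rk}v)\ge2^{\gamma d}$.*

*Proof.* We first treat a cost of bounded width with uniform marginals, and then apply Section 3.

**The cost.** Let $m\ge4$ be a power of two. A point is a tuple $x=(t,b,a,z)$ with $t\in\mathbb Z_{2m}$, $b,a\in\mathbb Z_2$ and $z\in\mathbb Z_2^m$. We write it as a bit string in this order, starting with the least significant bit of $t$. Let $K$ be the number of points. Define the permutation
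$$V(t,b,a,z)=\big(t+1,\ b,\ a+z_1z_{m/2+1},\ (z_2,\dots,z_m,z_1)\big).$$
During $m$ steps, each product $z_iz_{i+m/2}$ is added to $a$ twice. Hence $V^m(t,b,a,z)=(t+m,b,a,z)$, and every orbit has $2m$ points.

The points of an orbit with $t=0$ and $t=m$ have the same bit $a$. For $x$ in the orbit, denote this bit by $F(x)$. Running $V$ backwards gives
$$F(t,b,a,z)=a+\sum_{i=0}^{t-1}z_{m/2-i}\,z_{m-i}\pmod 2,\qquad0\le t\le m/2. \tag{5}$$

Set $c(x,y)=0$ in the following three cases, and $c(x,y)=1$ otherwise:

- $t\notin\{0,m\}$ and $y\in\{x,Vx\}$;
- $t=0$ and $y=V^ax$;
- $t=m$ and $y=V^{(a+b)\bmod2}x$.

This cost has width $w$ independent of $m$. An automaton needs to remember a carry, whether $t$ is $0$ or $m$, the bits $b,a,z_1,z_{m/2+1}$ of $x$, the bit $a$ of $y$, and the last bit of $y$ read. It also keeps two flags recording whether $y=x$ and $y=Vx$ are still possible.

**The optimum.** In an orbit with $b=1$, one of the two points with $t\in\{0,m\}$, say $x^+$, must move in order to have cost zero. The other, $V^mx^+$, must stay. The $m+1$ points $x^+,\dots,V^mx^+$ then have only $m$ partners of cost zero, namely $Vx^+,\dots,V^mx^+$. So in every plan, the rows of this orbit pay at least $1/K$.

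This bound is attained by the following plan $P^*$. For $b=0$, it sends $x$ to $V^{F(x)}x$ at no cost. For $b=1$, it splits the mass of $x$ equally between $x$ and $Vx$. Put $\delta=1/(1280m)$.

**Plans determine $F$.** Let $P$ be $\delta$-optimal. Its rows with $b=0$ put mass at most $\delta$ on pairs of cost one. Let $P^\circ$ be the restriction of $P$ to the pairs of cost zero with $b=0$. On points with $b=0$, define
$$\alpha(x)=KP^\circ(x,Vx),\qquad\beta(x)=KP^\circ(x,x),$$
$$r(x)=1-\alpha(x)-\beta(x),\qquad r'(x)=1-\alpha(V^{-1}x)-\beta(x).$$
The row deficits $r$ and the column deficits $r'$ are nonnegative, and each sums to at most $K\delta$.

We have $|\alpha(x)-\alpha(V^{-1}x)|\le r(x)+r'(x)$. At $t=0$ we have $|\alpha(x)-F(x)|\le r(x)$. Thus $|\alpha(x)-F(x)|$ is at most the sum of $r+r'$ over the orbit of $x$, and $\sum_x|\alpha(x)-F(x)|\le4mK\delta$.

If $\|P'-P\|_1\le\delta$, it follows that $A(x)=1-2KP'(x,Vx)$ satisfies
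$$\sum_{x:\,0<t<m}\big|A(x)-(-1)^{F(x)}\big|\le10\,mK\delta, \tag{6}$$
where the sum is over points with $b=0$.

**Potentials determine $F$.** Let $(\phi,\psi)$ be $\delta$-optimal, with slack $s(x,y)=c(x,y)-\phi(x)-\psi(y)\ge0$. Since $\langle P^*,s\rangle\le\delta$,
$$\sum_{x:\,b=1}\big(s(x,x)+s(x,Vx)\big)\le2K\delta .$$
We also have
$$\phi(Vx)-\phi(x)=(c-s)(Vx,Vx)-(c-s)(x,Vx).$$
Start from a point $x$ with $b=1$ and $0<t<m$, and sum this identity over $m$ steps. The only nonzero cost terms come from the point $x^*$ with $t=m$. They contribute $c(x^*,x^*)-c(x^*,Vx^*)=(-1)^{F(x)}$. The slack terms are bounded by the part of the last sum that belongs to the orbit of $x$. Hence (6) holds, now over points with $b=1$, for
$$A(x)=\phi(t+m,1,a,z)-\phi(t,1,a,z).$$

**The rank bound.** In either case, consider the $K/16$ points with the given $b$ and $m/4\le t<m/2$. Partition them into subcubes by fixing all bits except $z_{m/2-i}$ and $z_{m-i}$ for $0\le i<m/4$. By (6), the mean of $|A-(-1)^F|$ on some subcube is at most $160m\delta=1/8$.

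Cut the string after $z_{m/2}$. By (5), the restriction of $(-1)^F$ to this subcube is a Hadamard matrix of order $2^{m/4}$. By Lemma 2 in the appendix, the restriction of $A$ has rank at least $2^{m/12}/11$.

The bits $z_1$ and $z_{m/2+1}$ are fixed on the subcube. So the restriction of $P'(x,Vx)$ is a submatrix of the matrix of $P'$ at this cut. The rank of the restriction of $A$ is therefore at most $\operatorname{rk}P'+1$ in the first case, and at most $2\operatorname{rk}\phi$ in the second.

**Transfer to the grid.** Apply Proposition 1, and then Proposition 2 with $N=2w^2$ and $R=1$. Take the largest $m$ for which the resulting words have length at most $d$, and pad both with the letter 1. Then $m=\Theta(d)$, and the resulting Markov vectors $f,g$ are $2J$-dependent.

Given a matrix on the grid, restrict it to pairs of encoded words and sum over $\xi$ and $\zeta$. This does not increase $\ell^1$ distances. By (3) and (4), it maps an $\varepsilon$-optimal plan to an $(\varepsilon/\kappa)$-optimal plan for $c$. It multiplies the rank by at most $w^2$, because the two sides of a cut share only one pair $(\xi_k,\zeta_k)$. This proves (a).

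Given potentials, restrict them to encoded words, subtract the two sums in (4), divide by $\kappa$, and average over the masks. The new pair is feasible for $c$, as we see by averaging the equality case of (3) over $\xi$. Its duality gap is the old one divided by $\kappa$, and its first component has rank at most $w(\operatorname{rk}\phi+2)$. This proves (b).

For (c), let $P=\operatorname{diag}(u)\,Q\operatorname{diag}(v)$ have marginal error $\varepsilon$. Rescale it to have total mass one, which keeps the error $O(\varepsilon)$. It is then the Sinkhorn plan for its own marginals $f',g'$, so (1) gives
$$\langle P,C\rangle\le T_C(f',g')+(d\log N)/\lambda .$$
A nonnegative matrix lies within twice its marginal error, in $\ell^1$, of a plan [2, Lemma 7]. Since $\max C=O(d)$, this gives $T_C(f',g')\le T_C(f,g)+O(d\varepsilon)$. It also shows that $P$ is within $O(\varepsilon)$ of an $O(d\varepsilon+d/\lambda)$-optimal plan. Now (c) follows from (a) and (2), after decreasing $\gamma$. ∎

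**Corollary 1.** *Let $N$ and $\ell$ be as in Theorem 1.*

*(a) Fix $\lambda>0$. For every large $d$, there are Markov vectors on $[N]^d$ such that all $u,v\ge0$ giving marginal error at most $1/d$ satisfy $\max(\operatorname{rk}u,\operatorname{rk}v)\ge2^{\Omega(d^{1/3})}$.*

*(b) For every small $\varepsilon>0$ and every $d\ge\varepsilon^{-1/2}$, there are $\ell$-dependent Markov vectors on $[N]^d$ for which every $\varepsilon d$-optimal plan has rank $2^{\Omega(\varepsilon^{-1/2})}$.*

*Proof.* (a) Take the vectors of Theorem 1 in dimension $d_0$, and repeat each letter $R=\lceil d_0^2/(\gamma\lambda)\rceil$ times. Choose $d_0=\Theta(d^{1/3})$ with $Rd_0\le d$, and pad. The restrictions of $u$ and $v$ to repeated words are scaling vectors for the original problem, with parameter $\lambda R$. Their marginal error is at most $3/d\le\gamma/d_0^2$, so Theorem 1(c) applies.

(b) We may assume $\gamma\le1$. Concatenate $\lfloor d/d_0\rfloor$ independent copies of the vectors in dimension $d_0=\lfloor\sqrt{\gamma/(2\varepsilon)}\rfloor$, and pad. The optimal cost is additive over the copies. Hence an $\varepsilon d$-optimal plan has a $2\varepsilon d_0$-optimal marginal on some copy. Since $2\varepsilon d_0\le\gamma/d_0$, Theorem 1(a) applies. ∎

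**Remark 1.** (Upper bound) Corollary 1(b) is sharp up to the exponent of $\varepsilon$. For $\ell$-dependent Markov vectors, take blocks of length $L$ separated by gaps of length $\ell$. Couple each block optimally, independently of the others, and fill the gaps from their conditional laws. For $L$ of order $1/\varepsilon$, this plan is $\varepsilon d$-optimal and has rank $2^{O(1/\varepsilon)}$.

**Remark 2.** (Local relaxations) Suppose that the marginal constraints are imposed on only $r$ coordinates at a time. The dual potentials of this relaxation are sums of functions of $r$ coordinates, so their rank is at most $(dN)^r$. By Theorem 1(b), accuracy $\gamma/d$ requires $r=\Omega(d/\log d)$.

### 4.2 Computational cost at high precision

**Theorem 2.** *There is a constant $N$ with the following properties. For all fixed $\lambda\in(0,\infty]$ and $\delta>0$, it is PSPACE-hard to compute $E_\lambda(f,g)$ within $2^{-d^\delta}$, given Markov vectors $f,g$ on $[N]^d$. Deciding whether $T_C(f,g)\le r$, for a given rational $r$, is PSPACE-complete.*

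*Proof.* Wrochna [24] proved that there is a fixed directed graph $G$ for which the following problem is PSPACE-complete. Given two walks $x^{\rm in},x^{\rm out}$ in $G$ of the same length, can one be turned into the other by changing one vertex at a time, so that every intermediate sequence is a walk?

Let $\Omega$ be the set of walks $(x_0,\dots,x_m)$, and let $K=|\Omega|$. Define
$$c(x,y)=\#\{k:\ x_{k-1}\ne y_{k-1}\text{ and }x_k\ne y_k\}.$$
Walks that differ in one vertex have cost zero. Conversely, if $c(x,y)=0$, then $x$ and $y$ differ at nonadjacent positions, and these can be changed one at a time. The question is therefore whether $x^{\rm in}$ and $x^{\rm out}$ are connected in the graph of zero-cost pairs.

Let $\rho$ be uniform on $\Omega$, let $\eta=1/(256mK^5)$, and set
$$f=(1-\eta)\rho+\eta\,\mathbf 1_{x^{\rm in}},\qquad g=(1-\eta)\rho+\eta\,\mathbf 1_{x^{\rm out}} .$$

**Disconnected case.** Mass $\eta$ must leave the component of $x^{\rm in}$, so every plan costs at least $\eta$.

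**Connected case.** Let $P$ be the Sinkhorn plan at a finite parameter $\lambda'\ge\lambda_0:=\log(4emK/\eta)$. Note that $\lambda_0=O(m)$. We show that $\langle P,c\rangle\le\eta/2$.

Let $P^0$ be the scaling of the same kernel that has both marginals equal to $(1-\eta)\rho$. By symmetry and uniqueness, $P^0(x,y)=u(x)e^{-\lambda'c(x,y)}u(y)$. The diagonal entries give $u\le K^{-1/2}$, and the row sums then give $u\ge K^{-3/2}/2$. So $P^0\ge1/(4K^3)$ on zero-cost pairs, and all other pairs together have mass at most $Ke^{-\lambda'}$.

Write $\theta(x,y)=\log\big(P(x,y)/P^0(x,y)\big)=a(x)+b(y)$. Let $L$ be the maximum of $|\theta|$ over zero-cost pairs. Comparing marginals gives
$$\Delta:=\sum_{x,y}(P-P^0)\,\theta=\eta\big(a(x^{\rm in})+b(x^{\rm out})\big).$$
Take a zero-cost path $x^{\rm in}=x^0,\dots,x^j=x^{\rm out}$ with $j<K$. We may assume $x^{\rm in}\ne x^{\rm out}$. Then
$$a(x^{\rm in})+b(x^{\rm out})=\sum_{i=1}^j\theta(x^{i-1},x^i)-\sum_{i=1}^{j-1}\theta(x^i,x^i)\le2KL .$$
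Every term of $\Delta$ is nonnegative. Keeping only a pair at which $L$ is attained, we get
$$\frac{L(1-e^{-L})}{4K^3}\le\Delta\le2K\eta L .$$
It follows that $1-e^{-L}\le8K^4\eta\le1/2$. Hence $L\le16K^4\eta$ and $\Delta\le32K^5\eta^2$.

Separating the cases $\theta\le1$ and $\theta>1$ gives the entrywise bound $P\le eP^0+2(P-P^0)\theta$. Since $c\le m$,
$$\langle P,c\rangle\le m\big(eKe^{-\lambda'}+64K^5\eta^2\big)\le\eta/2 .$$
In particular, $T_c(f,g)\le\eta/2$.

**Transfer to the grid.** Write a walk as its sequence of arcs. Then $c$ is a sum of $\{0,1\}$-valued costs on letters, and $\rho$ is a Markov vector whose transitions are obtained by counting walks.

Attach to every letter a flag indicating the mixture component, and let the cost ignore it. The flagged vectors are Markov vectors on a fixed alphabet. The values $E^c_{\lambda'}$ are unchanged: multiplying $P_{\lambda'}$ by the conditional laws of the two flags gives a diagonal scaling of the kernel with the correct marginals.

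Apply Proposition 2 with $R$ a sufficiently large polynomial in $m$. Then $\lambda\kappa R\ge\lambda_0$, and the two cases differ by at least $R\kappa\eta/2>2\cdot2^{-d^\delta}$. This proves both hardness claims.

**Membership in PSPACE.** Let $B$ be the product of $dN^p$ and all denominators in the input. Then $BT_C$ is the least weight of a perfect matching in a complete bipartite graph with $2B$ vertices. Its weights are at most $B$ and can be computed in polynomial space. Minimum-weight bipartite perfect matching with polynomially bounded weights has uniform circuits of quasipolynomial size and polylogarithmic depth [7]. It is therefore solvable in space polynomial in $\log B$. ∎

### 4.3 Relative accuracy

We now let $N$ be part of the input. An approximation of $S$ within a factor $A$ is a number in $[S,AS]$.

**Theorem 3.** *Fix $p\ge2$, $\lambda\in(0,\infty]$ and $0<\delta<1-1/p$. It is NP-hard to approximate $S_{p,\lambda}(f,g)$ within a factor $N^{1-1/p-\delta}$, given Markov vectors on $[N]^d$. This holds even if they have the same transition matrices and differ only in the initial law.*

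*Proof.* Take a 3-CNF formula with $m$ variables and $L$ clauses. Let $d=m+1$ and $M=(m+L)^k$, where $k$ is a large constant. Identify truth assignments with points of $\{0,M\}^m$. Consider the following $q=3L+2$ product sets of points $(t,z)\in\mathbb Z\times\mathbb Z^m$:

- the first set, $\{0\}\times\{0,\dots,M\}^m$;
- for each literal of the $j$-th clause, the set of $(t,z)$ such that $(j-1)M\le t\le jM$ and $z$ is an assignment making that literal true;
- the last set, $\{LM\}\times\{0,\dots,M\}^m$.

Let $\rho_i$ be the image of the uniform law on the $i$-th set under the coordinatewise map $s\mapsto\Lambda(qs+i)$. The integer $\Lambda\ge1$ is chosen below, and $N=\Lambda q(LM+1)$. Set
$$\rho=\frac1q\sum_{i=1}^q\rho_i,\qquad\eta=\frac1{2q(M+1)^d},\qquad f=(1-\eta)\rho+\eta\rho_1,\qquad g=(1-\eta)\rho+\eta\rho_q .$$
Each letter reveals $i$, and the coordinates are independent given $i$. So $f$ and $g$ are Markov vectors with the same transitions. Also $\rho\ge2\eta$ on its support.

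**Unsatisfiable case.** Let $j(z)$ be the first clause violated by the assignment $z$. Consider the first set together with all points $(t,z)$ for which $z$ is an assignment and $0\le t\le(j(z)-1)M$. This part of the union has $\ell^\infty$-distance at least $M$ from the rest, and the rest contains the last set. Mass $\eta$ must cross this gap, so
$$E_\lambda\ge T_C\ge\eta\,(\Lambda q)^p(M-1)^p .$$

**Satisfiable case.** Draw $x^0$ from $\rho_1$ and an endpoint from $\rho_q$. By passing through a satisfying assignment, we can join them by a simple path $x^0,\dots,x^j$ in the support of $\rho$, with $j\le(2m+2L+1)M$. Each step either changes the index $i$ or changes one original coordinate by one. It therefore costs at most $d(\Lambda q)^p$. The matrix
$$(1-\eta)\operatorname{diag}(\rho)+\eta\,\mathbb E\Big[\sum_{s=1}^j\mathbf 1_{(x^{s-1},x^s)}-\sum_{s=1}^{j-1}\mathbf 1_{(x^s,x^s)}\Big]$$
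is nonnegative and has marginals $f$ and $g$. Hence
$$T_C\le\eta\,(\Lambda q)^p\,d\,(2m+2L+1)M .$$

**Regularization.** For $\lambda=\infty$, take $\Lambda=1$. For finite $\lambda$, let $\theta=\Pr(X\ne Y)$ under $P_\lambda$. Then $\eta\le\theta\le E_\lambda/\Lambda$. The support of $\rho$ has at most $1/\eta$ points, so Fano's inequality gives
$$H(Y\mid X)\le\theta\big(1+2\log(1/\eta)\big).$$
Choose $\Lambda\ge2(1+2\log(1/\eta))/\lambda$, of the same order as this bound. Then (1) gives $E_\lambda\le2T_C$.

The values of $E_\lambda$ in the two cases thus differ by a factor $M^{p-1-O(1/k)}$, while $N=M^{1+O(1/k)}$. Taking $p$-th roots and choosing $k$ large completes the proof. ∎

The distances in this construction are exponentially small, so the theorem concerns relative accuracy only.

### 4.4 Stationary chains and Ornstein's distance

Let $X$ and $Y$ be stationary Markov chains, each on a finite set of integers, with rational transition matrices. Let $f_d$ and $g_d$ be the laws of $d$ consecutive letters. By [10],
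$$\bar T(X,Y):=\lim_{d\to\infty}\frac{T_C(f_d,g_d)}d=\min\mathbb E\,D(X_0,Y_0),$$
where the minimum is over stationary couplings. For $p=0$ this is Ornstein's distance $\bar d$. We say that $Y$ *dominates* $X$ if some coupling has $X_i\le Y_i$ for all $i$.

**Theorem 4.** *The following problems are undecidable, where $r$ is a given rational number.*

*(a) Given an i.i.d. sequence $X$ and a chain $Y$ with strictly positive transition matrix, does $Y$ dominate $X$?*

*(b) For fixed $p\ge1$ and inputs as in (a), is $\bar T(X,Y)\le r$?*

*(c) Given two irreducible aperiodic chains, is their $\bar d$ distance at most $r$?*

*Proof.* As in [14], we start from probabilistic automata. It is undecidable whether a rational probabilistic automaton accepts some word with probability greater than a given rational cutpoint [8, 20]. Subtract the indicator of the accepting states from the cutpoint. We find that the following is undecidable: given rational stochastic matrices $M_z$ for $z\in Z$, an initial law $\alpha$ and a vector $v$ with entries in $[-1,1]$, is $\alpha M_\omega v\ge0$ for every word $\omega$ over $Z$? Here $M_\omega$ is the product of the matrices along $\omega$.

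We first make the data positive. Attach a sign $s=\pm1$ to each state. It is initially $+1$ and is preserved by the transitions. At the start and after each transition, replace the signed state by a uniformly random one with probability $1/2$. Let the signed state $(h,s)$ output the bit 1 with probability $\frac12+\frac14s\,v(h)$. After reading $\omega$, the output is 1 with probability
$$\pi(\omega)=\tfrac12+2^{-|\omega|-3}\,\alpha M_\omega v .$$
Let $\mathcal H$ be the new state set. It is thus undecidable whether
$$\pi(\omega)\ge\tfrac12\quad\text{for every word }\omega. \tag{7}$$

**The two chains.** Each state has a *label* in $Z\cup\{\#\}$, and the labels of each chain are i.i.d. and uniform.

The states of $Y$ are $(z,h)\in Z\times\mathcal H$, together with $(\#,0)$ and $(\#,1)$. On a label $z$, the automaton reads $z$, and $Y$ records its new state. On the label $\#$, $Y$ records an output bit, and the automaton restarts from its initial law. This is a Markov chain with positive transition probabilities.

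The states of $X$ are $z\in Z$, together with $(\#,0)$ and $(\#,1)$. Its bits are fair and independent, so $X$ is i.i.d.

Let $c(x,y)=0$ if the labels agree and, when the label is $\#$, the bit of $x$ is at most the bit of $y$. Otherwise let $c(x,y)=1$. We claim that (7) holds if and only if there is a coupling with $c(X_i,Y_i)=0$ for all $i$, and that this coupling can be taken stationary.

Given the labels, the bits of $Y$ are independent with means $\pi(\omega)$, where $\omega$ is the word read since the previous $\#$. If (7) holds, we obtain $X$ by copying the labels and keeping each 1 with probability $1/(2\pi(\omega))$. Conversely, in a coupling of cost zero, the event "the labels are $\#\omega\#$ and the last bit is 1" for $X$ implies the same event for $Y$. Comparing probabilities gives (7).

**Parts (a) and (b).** Assign to each label an interval of $|\mathcal H|+1$ integers, with distance greater than $|\mathcal H|$ between different intervals. In the interval of $z$, place the state $z$ of $X$ first, followed by the states $(z,h)$ of $Y$. Place $(\#,0)$ and $(\#,1)$ at consecutive integers, in this order.

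The labels of $X_i$ and $Y_i$ have the same law. So if $X_i\le Y_i$ almost surely, the labels agree almost surely. Domination is therefore equivalent to the existence of a coupling of cost zero. This proves (a).

For (b), set $\mu(z)=0$, $\mu(\#,i)=-i$, $\nu(z,h)=D(z,(z,h))$ and $\nu(\#,i)=i$. Then $D(x,y)\ge\mu(x)+\nu(y)$, with equality exactly when $c(x,y)=0$. Hence (7) is equivalent to $\bar T\le\mathbb E\mu(X_0)+\mathbb E\nu(Y_0)$.

**Part (c).** Embed both state sets in some $[N]$, and extend $c$ arbitrarily. Lemma 1 with $p=0$ gives
$$\#\{j\le J:\sigma_ja\ne\tau_jb\}=\mu(a)+\nu(b)+\kappa\,c(a,b).$$
Appending the $N$ pairs (cyclic shift, identity) increases $J$ by $N$ and $\mu$ by $N-1$. We may therefore assume that
$$\beta:=J-\max\mu-\max\nu>0 .$$

Replace each letter $a$ of $X$ by the block $(1,\sigma_1a),\dots,(J,\sigma_Ja)$. Do the same for $Y$, using the $\tau_j$. After each block with label $\#$, insert an idle letter $*$ with probability $1/2$.

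Both chains forget their past at the label $\#$, so the new processes are Markov chains. Each is irreducible on the letters that it uses. Each has cycles of lengths $J$ and $J+1$, and is thus aperiodic. Let $\hat X,\hat Y$ be their stationary versions. Both start a block at time 0 with the same rational probability $\theta$. Put
$$r=\theta\big(\mathbb E\mu(X_0)+\mathbb E\nu(Y_0)\big).$$

In a stationary coupling, let $\mathcal E$ be the event that both chains start a block at time 0, and let $a,b$ be the encoded letters. If only $\hat X$ starts a block, all $J$ letters of this block are mismatched. Summing over blocks gives
$$\Pr(\hat X_0\ne\hat Y_0)\ge\mathbb E\big[\mathbf 1_{\mathcal E}\big(\mu(a)+\nu(b)+\kappa c(a,b)\big)\big]+J\big(\theta-\Pr\mathcal E\big).$$
Each chain starts a block without the other with probability $\theta-\Pr\mathcal E$. Therefore
$$r\le\mathbb E\big[\mathbf 1_{\mathcal E}\big(\mu(a)+\nu(b)\big)\big]+(\max\mu+\max\nu)\big(\theta-\Pr\mathcal E\big).$$
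Subtracting, we obtain
$$\Pr(\hat X_0\ne\hat Y_0)\ge r+\kappa\,\mathbb E\big[\mathbf 1_{\mathcal E}\,c(a,b)\big]+\beta\big(\theta-\Pr\mathcal E\big).$$

If $\bar d\le r$, an optimal coupling aligns all blocks, and all aligned pairs have $c=0$. The comparison of events made above then gives (7). Conversely, if (7) holds, encode a stationary coupling of cost zero, inserting the idle letters at the same places in both chains. Its stationary version has mismatch probability exactly $r$. ∎

**Remark 3.** The first-order theory of the real numbers is decidable. Hence no algorithm can turn every pair of such chains into a finite linear or semidefinite program with rational data whose value is their $\bar d$ distance.

## 5 Conclusion

The Kronecker structure of the cost makes each Sinkhorn iteration fast as a function of the number of grid points. We have shown that adding Markov structure in the marginals does not, in general, remove the dependence on that number. Near-optimal plans and potentials can have exponential rank, the value is PSPACE-hard at high precision and NP-hard at relative accuracy, and exact comparison in the stationary limit is undecidable. Guarantees for low-rank transport solvers thus need assumptions beyond low rank and decay of correlations in the data.

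Two questions remain. The first is whether the optimal cost can be estimated to inverse-polynomial additive error in polynomial time, for example by sampling. The second is whether the scaling vectors have approximations of polynomial rank when $\lambda$ is fixed and all transition probabilities are bounded away from zero. The chains of Corollary 1(a) do not satisfy this condition.

## Appendix

**Lemma 1.** *For $N\ge2$, there are an integer $J$ and a rational $\kappa>0$ with the following property. For every $c:[N]^2\to\{0,1\}$, one can construct permutations $\sigma_j,\tau_j$ of $[N]$ and rational functions $\mu,\nu$ on $[N]$ such that*
$$\sum_{j=1}^JD(\sigma_ja,\tau_jb)=\mu(a)+\nu(b)+\kappa\,c(a,b).$$

*Proof.* We compute modulo matrices of the form $\mu(a)+\nu(b)$. Thus $D$ can be replaced by a matrix $D^\circ$ with zero row and column sums. Since $D(1,1)+D(2,2)\ne D(1,2)+D(2,1)$, this matrix is nonzero. It therefore has a positive entry $D^\circ(i,i')$.

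Fix $(a_0,b_0)$, and consider the $(N-1)!^2$ pairs of permutations with $\sigma a_0=i$ and $\tau b_0=i'$. Because the row and column sums vanish, the mean of $D^\circ(\sigma a,\tau b)$ over this family is
$$D^\circ(i,i')\cdot\frac{N\mathbf 1[a=a_0]-1}{N-1}\cdot\frac{N\mathbf 1[b=b_0]-1}{N-1}.$$
This is equivalent to a positive multiple of $\mathbf 1[a=a_0,\,b=b_0]$, and the multiple does not depend on $(a_0,b_0)$. The sum of $D^\circ$ over the $N$ pairs (cyclic shift, identity) is zero.

If $c(a_0,b_0)=1$, take $N$ copies of the first family. Otherwise take $(N-1)!^2$ copies of the cyclic family. Doing this for every $(a_0,b_0)$ proves the lemma, with $J=N^3(N-1)!^2$. ∎

The next lemma is a version of the classical discrepancy bound for the inner product function. It needs no bound on the entries of the approximating matrix.

**Lemma 2.** *Let $B$ be a Hadamard matrix of order $K$, and let $A$ be a real matrix with $\|A-B\|_1\le K^2/8$. Then $A$ has rank at least $K^{1/3}/11$.*

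*Proof.* Let $r$ be the rank of $A$. Equip its column space with the norm $\|u\|=K^{-1}\sum_i|u(i)|$. An Auerbach basis gives $A=\sum_{k=1}^ru_kv_k^\top$, with $\|u_k\|=1$ and $|v_k(j)|\le\|A_{\cdot j}\|$.

Let $I$ be the set of rows with $\sum_k|u_k(i)|\le2r$, and let $I'$ be the set of columns with $\|A_{\cdot j}\|\le3$. By Markov's inequality, each has at least $K/2$ elements. Hence
$$\sum_{I\times I'}A_{ij}B_{ij}\ge\frac{K^2}4-\frac{K^2}8=\frac{K^2}8 .$$
The restriction of $u_k$ to $I$ has Euclidean norm at most $\sqrt{2rK}$, and the restriction of $v_k$ to $I'$ has Euclidean norm at most $3\sqrt K$. The spectral norm of $B$ is $\sqrt K$, so the same sum is at most $3\sqrt2\,(rK)^{3/2}$. It follows that $r^3\ge K/1152$. ∎
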